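# ROUNDING A PARTIAL 1-WASSERSTEIN BARYCENTER TO WHOLE POINTS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The α-partial Wasserstein barycenter of $k$ point sets discards a $1-\alpha$ fraction of each set as outliers and averages what remains. Being the optimum of a linear program, it may keep part of a point and discard the rest. We ask what it costs to require that every point be wholly kept or wholly discarded, without changing α. This integral problem contains discrete median clustering as a special case.

We prove that for the $W_1$ cost in $\mathbb R^d$ the optimum increases by at most a factor that depends only on $d$. The factor is independent of the number of sets, their sizes, their spread and α, and it is achieved in expectation by a randomized polynomial-time algorithm. The standard approach, tree embedding, gives a logarithmic factor. We also show that for the other common formulation of outlier-robust barycenters the corresponding ratio is infinite, even on the line.

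## 1 INTRODUCTION

A Wasserstein barycenter summarizes a collection of distributions by one measure whose average optimal transport (OT) cost to them is minimum. There are two ways to protect it from outliers. In the first (Le et al., 2021; Wang et al., 2024), the barycenter is a probability distribution and each input chooses which part of it to ignore. In the second (Kitagawa & Pass, 2015), the barycenter has mass α and each input must supply all of it. The latter is the *α-partial Wasserstein barycenter* (α-PWB). Anonymous (2027) argues that it is the better notion of shared structure, and gives fast algorithms for it that pack $k$-tuples of input points fractionally.

In applications such as merging cluttered scans, the inputs are point sets, and one wants to know which points are clutter and which of the remaining points correspond to each other. For two inputs the linear program answers this, because it has an integral optimum. With more inputs it may declare half of a point to be an outlier. This raises the following question.

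> *Is there always a nearly optimal α-PWB whose outliers are whole points, with exactly the same α?*

We answer it affirmatively for the $W_1$ cost in every fixed dimension. The analogous statement for the first formulation is false, so the answer also separates the two formulations.

### 1.1 Problem Definition

**Optimal transport.** Measures are nonnegative and finitely supported unless called signed, and $|\mu|$ is the total mass of $\mu$. We identify a multiset with an integer-valued measure and call its elements *units*. For $|\mu|\le|\tau|$, let $W(\mu,\tau)$ be the minimum cost of a plan that ships all of $\mu$ into $\tau$. A point $y$ may receive at most $\tau(y)$, and shipping from $x$ to $y$ costs $\|x-y\|$ per unit of mass. If both measures are multisets, some optimal plan is a matching. Writing $\langle f,\mu\rangle=\sum_x f(x)\mu(x)$, LP duality gives

$$W(\mu,\tau)=\max\{\langle f,\mu-\tau\rangle : f\ge 0,\ f\text{ is 1-Lipschitz}\}.\tag{1}$$

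In particular, $W(\mu,\tau)$ depends only on $\mu-\tau$.

**Integral partial barycenter.** Let $X_1,\dots,X_k$ be multisets in $\mathbb R^d$, let $n=\sum_i|X_i|$, and let $r\le\min_i|X_i|$ be an integer. For a measure $\nu$ of mass $r$, set
$$\operatorname{cost}(\nu)=\frac1k\sum_{i=1}^k W(\nu,X_i).$$
When every $X_i$ has $N$ points, minimizing this cost is, after scaling masses by $1/N$, the α-PWB problem for the empirical distributions with $p=1$ and $\alpha=r/N$. The *integral* problem requires $\nu$ to be a multiset of $r$ points. Each input then keeps exactly $r$ whole points, and the kept points form $r$ disjoint $k$-tuples. In OT terminology, the plan is a Monge plan.

### 1.2 Related Work

Multimarginal OT need not have a Monge solution, even for three uniform marginals on three points (Friesecke, 2018). For barycenters with $\alpha=1$ little is lost: by the triangle inequality, the best input set is within a factor 2 of the fractional optimum. This observation underlies the hub heuristics for multi-dimensional assignment (Bandelt et al., 1994) and the random placement algorithm of Caragiannis et al. (2026). For $\alpha<1$ it yields only a *fractional* part of an input set. The algorithms of Le et al. (2022) and Anonymous (2027) also return fractional plans.

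Integral solutions can be obtained from tree embeddings. One embeds the points in a random hierarchically separated tree (Fakcharoenphol et al., 2004) and rounds the mass of every subtree up or down. This is how fractional server configurations are rounded by Bansal et al. (2015) and Dehghani et al. (2017). For our problem it gives a factor $O(\log n)$. We know of no better previous bound for general $k$ and α, even in the plane.

Constant factors are known for special cases of the rounding problem that we solve, namely $k$-median (Charikar et al., 2002) and fault-tolerant $k$-median (Hajiaghayi et al., 2016). These results hold in every metric, but all the demands of a client sit at one location. Our clients are arbitrary point sets, so their cost is that of a minimum-cost matching. The greedy grouping used in those algorithms is then problematic, since greedy matching can lose a polynomial factor (Reingold & Tarjan, 1981).

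We borrow several tools. Unit-mass bundles, and rounding subject to two laminar families, come from this literature (Charikar & Li, 2012; Hajiaghayi et al., 2016). We also use randomly shifted grids (Arora, 1998) and dependent rounding (Gandhi et al., 2006). Our grouping of clients into geometrically growing classes is in the spirit of Goel & Estrin (2005).

### 1.3 Our Contributions

Our main result bounds the price of whole-point outliers. Throughout, $C_d$ denotes a constant of order $2^{O(d)}$.

**Theorem 1.** *Let $X_1,\dots,X_k$ be multisets in $\mathbb R^d$ and let $r\le\min_i|X_i|$ be an integer. There is a multiset $S$ of exactly $r$ points with*
$$\operatorname{cost}(S)\le C_d\min_{|\nu|=r}\operatorname{cost}(\nu).$$
*A random $S$ satisfying this bound in expectation can be computed in polynomial time.*

We derive it from a general rounding theorem. Given a measure $h$, a *client* is a pair $(D,P)$ of multisets with $|D|\le|P|+|h|$. We think of $D$ as demands, $P$ as private supply, and $h$ as a fractional supply available to every client.

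**Theorem 2.** *Let $h$ be a measure of integer mass on $\mathbb R^d$ and let $(D_i,P_i)$, $1\le i\le k$, be clients. There is a random multiset $H$ with $|H|=|h|$, $\lfloor h\rfloor\le H\le\lceil h\rceil$ and $\mathbb EH=h$ such that*
$$\sum_i\mathbb E\,W(D_i,P_i+H)\le C_d\sum_i W(D_i,P_i+h).$$
*For rational data, $H$ can be sampled in time polynomial in $|h|$ and the input size.*

Taking $P_i=0$ and rounding the natural LP gives a constant-factor approximation for placing a prescribed number of facilities at candidate sites when each client is a point set that must be matched to distinct facilities. If efficiency is not required, the rounding need not depend on the clients at all.

**Corollary 3.** *For every measure $\nu$ of integer mass $r$ on $\mathbb R^d$ there is a random multiset $S$ of $r$ points, with $\mathbb ES=\nu$, such that $\mathbb E\,W(S,X)\le C_d\,W(\nu,X)$ for every multiset $X$ with at least $r$ points.*

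The difficulty in Theorem 2 is that clients need accuracy at different scales. A client with spare supply nearby can repair rounding errors locally. A client without spare supply needs the rounding to be coordinated over a large region, and a tree embedding charges it once at every scale.

We count, in each grid cube, the clients that have little spare supply. Whenever this count drops by a constant factor, one of these clients partitions nearly all the remaining mass of the cube into unit bundles. A client is eligible for this role at only six scales around each point, which is what removes the logarithm. The mass that remains unbundled is sparse, and sparsity lets us build a hierarchy that does not cut its heavy balls. A single flow rounding then combines the bundles, this hierarchy, and a second grid that controls large-scale imbalance.

Finally, we record three limitations, proved in Appendix A.

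**Proposition 4.** *(a) In the first formulation of outlier-robust barycenters, the fractional optimum can be zero while every integral barycenter has positive cost, even on the line. (b) The integral α-PWB problem is NP-hard in the plane. (c) Its optimum can exceed the fractional optimum by a factor of at least $2/\sqrt3$ in the plane.*

## 2 AN ALGORITHM FOR BUNDLING THE FRACTIONAL MASS

In this section and the next we prove Theorem 2. We first partition $h$ into bundles of unit mass.

**Preprocessing.** We use the $\ell_\infty$ norm, at the expense of a factor $\sqrt d$. Set
$$K=2^d,\qquad\lambda=2^{2d+9}.$$
Let $V$ be the union of all supports. After scaling and translating, distinct points of $V$ are more than $3\lambda$ apart and $V\subset[0,\Delta/2)^d$, where $\Delta\ge2$ is a power of two. All points below are points of $V$, and $B(x,t)=\{y\in V:\|x-y\|\le t\}$.

A *random grid* has top cube $[0,\Delta)^d-v$, with $v$ uniform in $[0,\Delta/2)^d$, subdivided dyadically down to side 1. We ignore cubes that contain no point of $V$. For a fixed set $X\subseteq V$,
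$$\Pr[X\text{ is not contained in one cube of side }s]\le d\operatorname{diam}(X)/s.\tag2$$

**Slack radii.** For client $i$, fix an optimal plan $g_i$, of cost $c_i=W(D_i,P_i+h)$. Let $\sigma_i$ be the part of $P_i+h$ that $g_i$ leaves unused, and define
$$\rho_i(x)=\min\big(\{t\ge1:\sigma_i(B(x,t))>K\}\cup\{\Delta\}\big).$$
This function is 1-Lipschitz. A cube $Q$ is *tight* for $i$ if $\operatorname{side}(Q)<\rho_i(x)$ for every $x\in Q$. A tight cube has $\sigma_i(Q)\le K$, and its subcubes are tight. The top cube is never tight. By the Lipschitz property,
$$Q\text{ is not tight for }i\ \Longrightarrow\ \rho_i(x)<2\operatorname{side}(Q)\text{ for all }x\in Q.\tag3$$

**Bundles.** A *bundle* is a measure $b$ of mass 1 together with a *center* $y_b\in V$. Its cost is $c(b)=\sum_x b(x)\|x-y_b\|$. The following lemma extracts bundles from a transport plan.

**Lemma 1.** *Let $D,P$ be multisets and $u$ a measure with $|D|\le|P|+|u|$. One can assign to each unit $z$ of $D$ a share $u_z$ with $|u_z|\le1$ and, whenever $|u_z|<1$, a partner $p_z$, such that the partners are distinct units of $P$, $\sum_zu_z\le u$, and*
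$$\sum_z\Big(\sum_xu_z(x)\|x-z\|+(1-|u_z|)\|z-p_z\|\Big)\le7\,W(D,P+u).$$
*In particular, at least $|D|-|P|$ of the shares have mass 1.*

**The bundling procedure.** Draw a random grid. If $Q$ is tight for exactly $N(Q)$ clients, its *class* is $\lfloor\log_{17}N(Q)\rfloor$, or $-\infty$ if $N(Q)=0$. Classes do not increase toward the top cube. A cube is *marked* if its class exceeds that of its parent. Client $i$ is *eligible* at a marked cube $Q$ of class $a$ if $Q$ is tight for $i$ and no ancestor of $Q$ of class at most $a-2$ is tight for $i$.

Let $\mathrm{out}_i(Q)$ and $\mathrm{in}_i(Q)$ be the masses that $g_i$ ships out of and into $Q$. Define
$$\gamma_i(Q)=\sum_{x,y\in Q}g_i(x,y)\|x-y\|+\operatorname{side}(Q)\big(\mathrm{out}_i(Q)+\mathrm{in}_i(Q)\big).$$
Initially all of $h$ is unbundled. We process the marked cubes in order of increasing side. At a cube $Q$ of class $a$ we do the following.

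1. Choose the eligible client $i$ that minimizes $\gamma_i(Q)$. Let $u$ be the unbundled part of $h$ in $Q$.
2. Let $P'$ consist of $P_i|_Q$, the centers of the bundles already formed inside $Q$, and $\lceil\mathrm{out}_i(Q)\rceil$ extra units at any point of $Q$. Apply Lemma 1 to $D_i|_Q$, $P'$ and $u$. Each share $u_z$ of mass 1 becomes a bundle with center $z$.
3. Form $\lfloor\mathrm{in}_i(Q)\rfloor$ further bundles arbitrarily from the unbundled mass of $Q$, with centers in $Q$. Stop early if less than one unit of mass remains.

Bundles formed at $Q$ receive *weight* $m(b)=17^{a+1}$. After the last marked cube, the unbundled mass is an integer. We split it arbitrarily into bundles of weight 0.

**Analysis.** A *piece* is a pair $\omega=(b,x)$ with $b(x)>0$. It lies at $x$ and has mass $b(x)$. It *survives* a marked cube containing $x$ if $b$ is formed after that cube has been processed. Its *height* $R(\omega)$ is the largest side of a cube that it survives, or 1 if there is none. Client $i$ *watches* $\omega$ if $\rho_i(x)>4R(\omega)$.

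**Lemma 2.** *The procedure is well defined and has the following properties.*

*(i) For every power of two $s\ge2$ and every $x$, the pieces of height at least $s$ in $B(x,s/2)$ have total mass at most $2^d(K+2)$.*

*(ii) Each piece of a bundle $b$ is watched by at most $m(b)$ clients.*

*(iii) $\mathbb E\sum_bm(b)c(b)=O(d)\sum_ic_i$.*

Lemmas 1 and 2 are proved in Appendix B.

## 3 THE ROUNDING ALGORITHM

We now turn the bundles into the multiset $H$. Set $s_j=\lambda^j$, and let $J\ge2$ be minimal with $s_J\ge4\Delta$.

**A hierarchy adapted to the bundles.** Call $z\in V$ a *level-$j$ anchor* if the pieces of height at least $s_{j+1}$ in $B(z,s_j)$ have mass at least $1/4$. The next lemma follows from the sparsity in Lemma 2(i) and is proved in Appendix C.

**Lemma 3.** *There are partitions of $V$ into clusters at levels $j=0,\dots,J$, each refining the next, with the following properties. Clusters at levels 0 and 1 are singletons. Clusters at level $j$ have diameter at most $s_{j+1}$. For each level-$j$ anchor $z$, the ball $B(z,3s_j)$ lies in one level-$j$ cluster.*

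Let $A_j(x)$ be the level-$j$ cluster containing $x$. We regard clusters at different levels as different nodes of a forest, even when they are equal as sets.

**Entry levels.** For a bundle $b$, let $R(b)$ be the largest number such that the pieces of $b$ of height at least $R(b)$ have mass at least $1/2$. For each piece $\omega=(b,x)$, define
$$j_b=\min\{j\ge1: s_j\ge4c(b),\ s_{j+2}>R(b)\},\qquad e(\omega)=\min\{j\ge j_b:s_j\ge\|x-y_b\|\}.$$
Both are at most $J$. We call $A_{j_b}(y_b)$ the *home* of $b$ and $A_{e(\omega)}(x)$ the *entry* of $\omega$. By Markov's inequality, $b$ has mass at most $1/4$ outside $B(y_b,4c(b))$. Hence
$$s_j\ge4c(b)\text{ and }s_{j+1}\le R(b)\ \Longrightarrow\ y_b\text{ is a level-}j\text{ anchor}.\tag4$$

**Flow rounding.** Draw a second random grid, independent of the first. Build a network in which each bundle is a source of one unit and the top cube of the second grid is the sink. A piece $\omega=(b,x)$ sends its mass along its own arc from $b$ to its entry. The mass then travels down the cluster forest to $A_0(x)$, and from there up through the cubes of the second grid that contain $x$.

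We round this flow in the standard way. All supplies are integers, so if some arc is fractional, the fractional arcs contain an undirected cycle. Push flow around the cycle until an arc becomes integral, choosing the direction at random so that the expected change is zero, and repeat. In the end every arc carries the floor or the ceiling of its original flow, with the original expectation.

Let $H(x)$ be the rounded flow through $A_0(x)$. Then $|H|=|h|$, $\lfloor h\rfloor\le H\le\lceil h\rceil$, $\mathbb EH=h$, and
$$|H(Q)-h(Q)|<1\quad\text{for every cube }Q\text{ of the second grid}.\tag5$$

**Analysis.** Fix a client and drop the index $i$. The *cell* of $x$ is the largest tight cube of the second grid containing $x$, or the unit cube containing $x$ if none is tight. The cells partition $V$. By (3) applied to the parent of the cell, its side $w(x)$ satisfies
$$\rho(x)/4<w(x)\le\rho(x).\tag6$$
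Define a metric that charges for changing cells:
$$\mathsf d^*(x,y)=\|x-y\|+(w(x)+w(y))\cdot\mathbf 1[x,y\text{ are in different cells}].$$

Consider a fixed $X\subseteq V$. Let $\bar\rho=\max_X\rho$, and let $s\ge1$ be the least power of two exceeding $\bar\rho/4$. If $X$ lies in one cube of side $s$, then it lies in one cell by (6). In any case its $\mathsf d^*$-diameter is at most $\operatorname{diam}(X)+2\bar\rho$. So (2) gives
$$\mathbb E\operatorname{diam}^*(X)\le(1+8d)\operatorname{diam}(X).\tag7$$

We first bound the dual objective (1) for test functions that stay below $\rho$. Define
$$T=\max\{\langle f,D-P-H\rangle:\ 0\le f\le\rho,\ f\text{ is 1-Lipschitz for }\mathsf d^*\}.$$
Call a bundle $b$ *paid* by the client if $\rho(y_b)>5s_{j_b+2}$. For a piece $\omega=(b,x)$ put $\ell(\omega)=\|x-y_b\|+4c(b)$. The client's *charge* is
$$\Pi=\sum_{b\text{ paid}}c(b)+\sum_{\omega=(b,x)\text{ watched}}b(x)\,\ell(\omega).$$

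**Lemma 4.** *Conditioned on the first grid, $\mathbb E\,T=O(\lambda^4)(c+\Pi)$.*

The balance condition (5) then takes care of all other test functions.

**Lemma 5.** *Let $c^*$ be the cost of $g$ in the metric $\mathsf d^*$. For every outcome, $W(D,P+H)\le77(c^*+T)$.*

Both lemmas are proved in Appendix D. We now deduce the main results.

*Proof of Theorem 2.* The pieces of $b$ with height at most $R(b)$ have mass greater than $1/2$. One of them, say $\omega$, therefore lies within $4c(b)\le s_{j_b}$ of $y_b$. If client $i$ pays for $b$, then at the location of $\omega$,
$$\rho_i>5s_{j_b+2}-s_{j_b}>4R(b)\ge4R(\omega),$$
so $i$ watches $\omega$. By Lemma 2(ii), at most $m(b)$ clients pay for $b$. Since $\sum_xb(x)\ell(b,x)=5c(b)$, the same lemma gives
$$\sum_i\Pi_i\le6\sum_bm(b)c(b).$$
By (7), $\mathbb Ec_i^*\le(1+8d)c_i$. Lemmas 2(iii), 4 and 5 now yield the theorem with a factor $O(d\lambda^4)=2^{O(d)}$.

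For rational data, we scale $V$ to integer coordinates and use integer shifts, for which (2) still holds. There are $|h|$ bundles and $O(|V|\log\Delta)$ cubes and clusters. Every optimization step is a transportation problem or a minimum over clients. If $h$ takes values in $\frac1q\mathbb Z$, then using vertex solutions and splitting mass in multiples of $1/q$ keeps all masses in $\frac1q\mathbb Z$. The running time is therefore polynomial. □

*Proof of Theorem 1.* Given $\nu$ of mass $r$, apply Theorem 2 with $h=\lceil\nu\rceil-\nu$, $D_i=\lceil\nu\rceil$ and $P_i=X_i$. Put $S=\lceil\nu\rceil-H$. This is a multiset of $r$ points with $\mathbb ES=\nu$ and $\lfloor\nu\rfloor\le S\le\lceil\nu\rceil$. By (1), $W(D_i,P_i+h)=W(\nu,X_i)$ and $W(D_i,P_i+H)=W(S,X_i)$. Hence
$$\sum_i\mathbb E\,W(S,X_i)\le C_d\sum_iW(\nu,X_i).\tag8$$

We take $\nu$ to be an optimal barycenter supported on $\bigcup_iX_i$, found by a linear program of polynomial size. This loses at most a factor 2, because replacing any barycenter by its image in the input nearest to it at most doubles its cost. □

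*Proof of Corollary 3.* Consider the distributions on $r$-point multisets $S$ with $\lfloor\nu\rfloor\le S\le\lceil\nu\rceil$ and $\mathbb ES=\nu$. They form a compact convex polytope, and each $X$ imposes one closed linear constraint on it. By compactness, it suffices to satisfy finitely many of these constraints.

By repeating inputs, (8) satisfies any given nonnegative rational combination of the constraints. By compactness, the same holds for real combinations. The minimax theorem then gives one distribution that satisfies all of them. □

## 4 CONCLUSION

In fixed dimension, a partial 1-Wasserstein barycenter can be rounded to whole points with no change in its mass and only a constant loss in cost. Our constant is large and exponential in $d$, and we have not tried to optimize it. The proof uses $p=1$ through (1), and it uses the dimension through random grids. We do not know whether a constant bound holds for $p>1$, or for $p=1$ in arbitrary metric spaces.

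## A EXAMPLES AND HARDNESS

*Proof of Proposition 4.* (a) In the first formulation, the barycenter has the same mass as an input, and each input transports an α fraction of its mass to any part of the barycenter. Take as inputs the six two-element subsets of $\{1,2,3,4\}$, with $\alpha=1/2$. The measure with mass $1/2$ at each of the four points shares one unit of mass with every input, so its cost is zero. Every multiset of two points is disjoint from some input, so its cost is positive.

(b) Let $C\subseteq Y$ be finite sets and let $1\le t<|Y|$. Take the input $Y\setminus\{v\}$ for each $v\in C$, together with $|C|$ copies of $Y$, and set $r=|Y|-t$. The input sizes can be made equal by adding a distant point to the smaller inputs.

Replacing a barycenter $\nu$ by its image in $Y$ saves $W(\nu,Y)$ on each copy of $Y$ and adds at most that much on each other input. It also preserves integrality. We may therefore assume $\nu=Y-h$ with $0\le h\le Y$ and $|h|=t$. By (1),
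$$W(\nu,Y\setminus\{v\})=W(\{v\},h).$$
So the integral problem is exactly the $t$-median problem with clients $C$ and candidate centers $Y$, and the fractional problem is its usual LP relaxation. The former is NP-hard in the Euclidean plane (Papadimitriou, 1981).

(c) In this construction, let $C$ be the vertices of an equilateral triangle of circumradius 1, let $Y$ also contain the center, and let $t=2$. The measure $h\equiv1/2$ has total cost $3/2$. The best integral choice has total cost $\min\{2,\sqrt3\}=\sqrt3$. □

## B ANALYSIS OF THE ALGORITHM FROM SECTION 2

*Proof of Lemma 1.* Take an optimal plan from $D$ into $P+u$, and treat the units of $D$ and $P$ as distinct vertices. Keep the shipments to $u$ fixed, and choose the shipments to $P$ to be an optimal vertex of the remaining transportation polytope. Their support is a forest with at most one unsaturated unit of $P$ in each component. Otherwise we could perturb the shipments in both directions, along a cycle or along a path between two unsaturated units.

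Consider a component with demands $D_0\neq\emptyset$ and saturated units $P_0$. Let $u_0$ be the part of $u$ used by $D_0$, and let $c_0$ be the total shipping cost of $D_0$. Let $p$ be the unsaturated unit and $\theta<1$ its load, with $\theta=0$ if there is no such unit. Write $\tau=u_0+\theta\{p\}$. Then $D_0$ is shipped exactly onto $P_0+\tau$.

By integrality of bipartite matching, $P_0$ can be matched into $D_0$ at cost at most $c_0$. Give each matched demand its matched unit as partner, and an empty share. Let $D_1$ be the remaining demands. By (1) and the triangle inequality,
$$W(D_1,\tau)=W(D_1+P_0,\tau+P_0)\le W(D_1+P_0,D_0)+W(D_0,\tau+P_0)\le2c_0.$$
Take an optimal plan from $D_1$ onto $\tau$. If $\theta=0$, it defines the remaining shares.

Otherwise, let $\theta_z$ be the amount that $z\in D_1$ sends to $p$, and let $z^*$ be a unit of $D_1$ nearest to $p$. For every $z\ne z^*$, exchange the amount $\theta_z$ that $z$ sends to $p$ with an equal amount that $z^*$ sends to $u_0$. This is possible because $1-\theta_{z^*}\ge\theta-\theta_{z^*}$. Since $\|z^*-p\|\le\|z-p\|$, the exchange adds at most $\theta_z\|z-z^*\|\le2\theta_z\|z-p\|$ to the cost.

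The plan for $D_1$ now costs at most $6c_0$, and only $z^*$ uses $p$. Make $p$ its partner. Summing $c_0+6c_0$ over the components proves the lemma. □

*Proof of Lemma 2.* **Eligible clients exist.** Let $Q$ be marked, of class $a$. If $Q$ is tight for an ineligible client, then so is the smallest ancestor of $Q$ of class at most $a-2$. There are fewer than $17^{a-1}$ such clients. Hence at least $17^a/2$ clients are eligible.

**One marked cube.** Let $G(Q)$ be the total cost of the bundles formed at $Q$, and let $G^-(Q)$ be the sum of $G$ over the marked proper subcubes of $Q$. Let $i$ be the chosen client.

Consider the shipments of $D_i|_Q$ under $g_i$. Redirect those that leave $Q$ to the extra units, and redirect those that use an earlier bundle to its center. This shows
$$W(D_i|_Q,P'+u)\le\gamma_i(Q)+G^-(Q).$$
Step 3 costs at most $\operatorname{side}(Q)\,\mathrm{in}_i(Q)\le\gamma_i(Q)$. Therefore
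$$G(Q)\le8\big(\gamma_i(Q)+G^-(Q)\big).\tag9$$

Under $g_i$, the cube $Q$ receives mass $D_i(Q)-\mathrm{out}_i(Q)+\mathrm{in}_i(Q)$. By Lemma 1, the mass left unbundled in $Q$ after step 2 is thus at most
$$|u|+|P'|-D_i(Q)=\sigma_i(Q)+\mathrm{in}_i(Q)+\lceil\mathrm{out}_i(Q)\rceil-\mathrm{out}_i(Q)<K+1+\mathrm{in}_i(Q).$$
After step 3 it is less than $K+2$.

**Property (i).** Let $Q_0$ be a cube of side $s\ge2$. A piece in $Q_0$ of height at least $s$ survives some marked cube containing $Q_0$, and hence survives the smallest one. Such pieces therefore have total mass less than $K+2$. A ball of radius $s/2$ meets at most $2^d$ cubes of side $s$. If $s>\Delta$, there are no pieces of height at least $s$.

**Property (ii).** Let $\omega=(b,x)$. Let $Q^+$ be the parent of the largest cube that $\omega$ survives, or the unit cube containing $x$ if it survives none. Then $\operatorname{side}(Q^+)\le2R(\omega)$, so by (3) the cube $Q^+$ is tight for every client that watches $\omega$.

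If there is such a client, $Q^+$ has some class $a\ge0$. The largest cube of class $a$ containing $Q^+$ is marked, and it is the smallest marked cube containing $Q^+$. The piece survives every smaller marked cube containing $x$ and does not survive this one. Hence $b$ was formed there, and $m(b)=17^{a+1}>N(Q^+)$.

**Property (iii).** Write $a(Q)$ for the class of $Q$, and put $\Phi=\sum_{Q\text{ marked}}17^{a(Q)}G(Q)$, so that $\sum_bm(b)c(b)=17\Phi$. Classes strictly decrease along a chain of increasing marked cubes. Hence $\sum_Q17^{a(Q)}G^-(Q)\le\Phi/16$. The chosen client minimizes $\gamma_i(Q)$ among at least $17^{a(Q)}/2$ eligible clients, so (9) gives
$$\Phi\le\frac\Phi2+16\sum_i\ \sum_{Q:\ i\text{ eligible at }Q}\gamma_i(Q).\tag{10}$$

We claim that for each $i$ and $x$ there is a set of at most six numbers, *independent of the grid*, that contains the side of every cube $Q\ni x$ at which $i$ is eligible.

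Let $r_a$ be the $17^a$-th largest of $\rho_1(x),\dots,\rho_k(x)$. Suppose $i$ is eligible at $Q\ni x$, of class $a$ and side $s$. At least $17^a$ clients have $Q$ tight, so $s<r_a$. Fewer than $17^a$ have its parent tight, so $r_a<4s$ by (3). There are two cases.

- If $r_a>\rho_i(x)/4$, then $\rho_i(x)/16<s<\rho_i(x)$. This leaves at most four values of $s$.
- If $r_a\le\rho_i(x)/4$, then $a\ge1$. Let $Q'$ be the smallest ancestor of $Q$ of class at most $a-2$. Its child containing $x$ has class at least $a-1$, so $\operatorname{side}(Q')<2r_{a-1}$. By eligibility $Q'$ is not tight for $i$, so (3) gives $\rho_i(x)<4r_{a-1}$. Thus $a$ is the first index with $r_a\le\rho_i(x)/4$, which does not depend on the grid. The bounds $r_a/4<s<r_a$ leave at most two values of $s$.

This proves the claim.

Now consider a unit of mass that $g_i$ ships from $x$ to $y$. It lies inside at most six cubes at which $i$ is eligible, and these contribute at most $6\|x-y\|$ to the inner sum in (10). For each of the two endpoints and each of its six sides $s$, the shipment also contributes at most $s$ if $x$ and $y$ lie in different cubes of side $s$. By (2), these terms have total expectation at most $12d\|x-y\|$. Therefore $\mathbb E\Phi\le32(6+12d)\sum_ic_i$. □

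## C CONSTRUCTION OF THE HIERARCHY

*Proof of Lemma 3.* Singletons work at levels 0 and 1, because distinct points are more than $3\lambda$ apart. For $j\ge2$, join two level-$j$ anchors when their distance is at most $7s_j$. We show that each component of this graph has diameter at most $s_{j+1}/4$.

Suppose a path starting at an anchor $z$ reaches distance more than $s_{j+1}/4$ from $z$. For every integer $0\le t<\lfloor\lambda/40\rfloor$, the path contains an anchor whose distance from $z$ lies in $[10ts_j,(10t+7)s_j]$. The balls of radius $s_j$ around these anchors are disjoint and lie in $B(z,s_{j+1}/2)$. Each contains mass at least $1/4$ of pieces of height at least $s_{j+1}$. But
$$\tfrac14\lfloor\lambda/40\rfloor>2^{2d+1}\ge2^d(K+2),$$
which contradicts Lemma 2(i).

For each component, merge all level-$(j-1)$ clusters that come within $3s_j$ of one of its anchors. Leave the other clusters unchanged. A level-$(j-1)$ cluster has diameter at most $s_j$, so it cannot be claimed by two components. Each merged cluster has diameter at most $s_{j+1}/4+8s_j\le s_{j+1}$, and it contains $B(z,3s_j)$ for each anchor $z$ of its component. □

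## D ANALYSIS OF THE ALGORITHM FROM SECTION 3

Throughout this appendix the client and the first grid are fixed.

### D.1 Proof of Lemma 4

**Shares.** Let $P^+$ be $P$ together with one unit at the center of each paid bundle, and let $u$ be the sum of the unpaid bundles. Redirecting $g$ to these centers shows $W(D,P^++u)\le c+\Pi$. Apply Lemma 1 to obtain shares $u_z$ and partners $p_z$, and let $c_z$ be the term of $z$ in that lemma. Then
$$\sum_zc_z\le7(c+\Pi).\tag{11}$$
We distribute the shares over the pieces of the unpaid bundles so that no piece is overused. Let $L_z$ be the least $j\ge0$ with $s_j\ge\|z-p_z\|$, and let $L_z=J$ if $z$ has no partner. None of these objects depends on the second grid.

**Visible clusters.** Call a level-$j$ cluster *visible* if $j=0$, or if $\rho>6s_{j+2}$ at all its points. Descendants of visible clusters are visible, and no level-$J$ cluster is visible. For a piece $\omega=(b,x)$ of an unpaid bundle, we have $e(\omega)\ge1$ and
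$$\rho(x)\le5s_{j_b+2}+s_{e(\omega)}\le6s_{e(\omega)+2}.$$
So its entry is not visible. Consequently, *a piece of an unpaid bundle enters strictly above every visible cluster that contains it.*

**Potentials.** Let $f$ be admissible in the definition of $T$. For a visible level-$j$ cluster $A$, let $\varphi(A)$ be the minimum of $f$ over the points within $\ell_\infty$ distance $s_j$ of $A$. For every other cluster, let $\varphi(A)=0$. Then $\varphi(A_0(x))=f(x)$. For clusters below level $J$, the increment
$$\delta(A)=\varphi(A)-\varphi(\text{parent of }A)$$
is nonnegative, and it is zero unless $A$ is visible.

We claim that if two clusters of level at most $j$ both meet $B(x,s_j)$, then their potentials differ by at most
$$\kappa_j(x):=\operatorname{diam}^*B(x,2s_{j+1})+7s_{j+2}.\tag{12}$$
Both clusters, and all points used to define their potentials, lie in $B(x,2s_{j+1})$. If both are visible, the claim follows from the Lipschitz property of $f$. Otherwise some point of this ball has $\rho\le6s_{j+2}$. Then $0\le f\le\rho\le7s_{j+2}$ on the whole ball, and the claim follows again.

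The quantity $\kappa_j(x)$ is determined by the second grid and does not depend on $f$. By (7), $\mathbb E\kappa_j(x)\le8s_{j+2}$.

**Telescoping.** Let $F(A)$ and $\hat F(A)$ be the flows into $A$ from its parent before and after rounding. Let $\omega_b$ be the piece whose arc carries the unit of $b$ after rounding. Following each rounded unit down the forest gives
$$\langle f,H\rangle=\sum_b\varphi(\text{entry of }\omega_b)+\sum_A\hat F(A)\delta(A).$$
For a demand $z$ we have $\varphi(A_{L_z}(z))\le f(p_z)$, where $f(p_z)$ is read as 0 if $z$ has no partner. Hence, for demands $z$ and paid bundles $b$,
$$f(z)-f(p_z)\le\sum_{j<L_z}\delta(A_j(z)),\qquad f(y_b)=\varphi(\text{home of }b)+\sum_{j<j_b}\delta(A_j(y_b)).$$

For a level-$j$ cluster $A$, let $n(A)$ count the demands $z\in A$ with $L_z>j$ and the paid bundles $b$ with $y_b\in A$ and $j_b>j$. The partners are distinct units of $P^+$, and $f$ and $\varphi$ are nonnegative. The three displayed relations therefore give
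$$\langle f,D-P-H\rangle\le\sum_{A\text{ visible}}\big(n(A)-\hat F(A)\big)^+\delta(A)+\sum_{b\text{ paid}}\big(\varphi(\text{home of }b)-\varphi(\text{entry of }\omega_b)\big).$$

By (12), $\delta(A)\le\kappa_{j+1}(x)$ for a fixed point $x$ of the level-$j$ cluster $A$. Call a piece *stray* if its entry is not the home of its bundle. The term of $b$ in the last sum vanishes unless $\omega_b$ is stray, in which case it is at most $\kappa_{e(\omega_b)}(y_b)$. These bounds do not involve $f$, so they bound $T$.

Condition on the second grid. Since $n(A)$ is an integer, the function $t\mapsto(n(A)-t)^+$ is affine between $\lfloor F(A)\rfloor$ and $\lceil F(A)\rceil$. Thus $(n(A)-\hat F(A))^+$ has conditional expectation $(n(A)-F(A))^+$. Also, $\omega_b=(b,x)$ with conditional probability $b(x)$. Neither value depends on the second grid, so averaging over that grid gives
$$\mathbb E\,T\le8\lambda^3\Bigg(\sum_j\ \sum_{\substack{A\text{ visible}\\\text{of level }j}}s_j\big(n(A)-F(A)\big)^++\sum_{\substack{\omega=(b,x)\text{ stray}\\b\text{ paid}}}b(x)\,s_{e(\omega)}\Bigg).\tag{13}$$

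For a level-$j$ cluster $A$, the flow $F(A)$ is the mass of the pieces in $A$ that enter above level $j$. If $A$ is visible, these include all unpaid pieces in $A$. They also include the pieces in $A$ of every paid bundle counted by $n(A)$. Hence
$$\big(n(A)-F(A)\big)^+\le\sum_z\big(1-u_z(A)\big)+\sum_b\big(1-b(A)\big),\tag{14}$$
where the sums range over the demands and bundles counted by $n(A)$. It remains to bound the contribution of each paid bundle and each demand to the parenthesis in (13).

**A paid bundle.** For $j\le j_b$, we have $B(y_b,s_j)\subseteq A_j(y_b)$ unless $s_j<4\lambda c(b)$. This is trivial for $j\le1$. If $j\ge2$ and $s_{j-1}\ge4c(b)$, then the minimality of $j_b$ forces $s_{j+1}\le R(b)$, so (4) and Lemma 3 apply. Summing geometric series gives
$$\sum_{j<j_b}s_j\big(1-b(A_j(y_b))\big)\le8\lambda c(b)+2c(b).$$

A stray piece $\omega=(b,x)$ with $e(\omega)>j_b$ has $s_{e(\omega)}<\lambda\|x-y_b\|$. A stray piece with $e(\omega)=j_b$ lies in $B(y_b,s_{j_b})$ but outside the home, so $s_{e(\omega)}<4\lambda c(b)$. In total, $b$ contributes $O(\lambda)c(b)$.

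**A demand.** Suppose $j<L_z$ and $A_j(z)$ is visible. Put $\xi_j=1-u_z(B(z,s_j))$, and let $\zeta_j$ be the mass that $u_z$ takes from watched pieces with $\ell(\omega)>s_j$. We claim that
$$1-u_z(A_j(z))\le2(\xi_j+\zeta_j).\tag{15}$$
This is clear if $\xi_j+\zeta_j\ge1/2$. Otherwise it suffices to prove $B(z,s_j)\subseteq A_j(z)$, and we may assume $j\ge2$.

Visibility gives $\rho>5s_{j+2}$ on $B(z,2s_j)$. Since $\xi_j+\zeta_j<1/2$, the ball $B(z,s_j)$ contains unpaid pieces of total mass at least $1/2$, each of which is unwatched or has $\ell(\omega)\le s_j$. There are two cases.

- One of these pieces, from a bundle $b$, has $\ell(\omega)\le s_j$. Then $y_b\in B(z,2s_j)$ and $4c(b)\le s_j$. Since $b$ is unpaid, $5s_{j_b+2}\ge\rho(y_b)>5s_{j+2}$, so $j<j_b$. The minimality of $j_b$ gives $s_{j+2}\le R(b)$. By (4), $y_b$ is a level-$j$ anchor, and $B(z,s_j)\subseteq B(y_b,3s_j)$.
- All of these pieces are unwatched. Then each has height at least $5s_{j+2}/4>s_{j+1}$, so $z$ is itself a level-$j$ anchor.

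In both cases Lemma 3 gives the required inclusion, which proves (15).

Summing geometric series again, $\sum_{j<L_z}s_j\xi_j\le2c_z$. No piece is overused by the shares, so the sum of $\sum_js_j\zeta_j$ over all demands is at most $2\Pi$. By (11), the demands contribute $O(c+\Pi)$ in total. Substituting both contributions into (13) and (14) gives $\mathbb E\,T=O(\lambda^4)(c+\Pi)$. □

### D.2 Proof of Lemma 5

Consider the signed measure $\eta=\sigma+H-h$. We have $\eta(V)=|\sigma|\ge0$, and by (5), $\eta(Q)>\sigma(Q)-1$ for every cube $Q$ of the second grid. Call a cell $U$ *negative* if $\eta(U)<0$, and fix a point $x_U$ in every cell.

**Deficits can be covered locally.** We claim that the deficits $-\eta(U)$ of the negative cells can be fractionally assigned to the surpluses of the other cells, with $U$ assigned only to cells contained in $B(x_U,19\rho(x_U))$.

By the fractional form of Hall's theorem, it suffices to prove the following. For each family $\mathcal U$ of negative cells there is a union $Y$ of cells such that $Y$ contains every member of $\mathcal U$, each cell of $Y$ lies in $B(x_U,19\rho(x_U))$ for some $U\in\mathcal U$, and $\eta(Y)\ge0$.

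If $8\rho(x_U)\ge\Delta$ for some $U\in\mathcal U$, take $Y=V$. Otherwise, each ball $B(x_U,\rho(x_U))$ has $\sigma$-mass greater than $K$, and it contains $U$ by (6). Select disjoint balls from this family greedily, in order of decreasing radius. Denote the selected balls by $B(x_t,\rho_t)$ for $1\le t\le q$. The balls $B(x_t,3\rho_t)$ cover every member of $\mathcal U$.

For each $t$, take the cubes with side in $[8\rho_t,16\rho_t)$ that contain a point of $B(x_t,3\rho_t)$. There are at most $2^d$ of them, and their points lie in $B(x_t,19\rho_t)$. Each such cube contains a point whose cell has side at most $4\rho_t$, so it is a union of cells.

Let $Y$ be the union of all these cubes. It is a disjoint union of at most $2^dq$ cubes, and it contains the $q$ selected balls. Hence
$$\eta(Y)\ge Kq-2^dq=0,$$
which proves the claim.

**Splitting the test function.** Let $f\ge0$ be 1-Lipschitz for $\|\cdot\|$. Define a function $\bar f$ that is constant on each cell by
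$$\bar f|_U=\begin{cases}f(x_U)-19\rho(x_U),&U\text{ negative},\\ \min_Uf,&\text{otherwise}.\end{cases}$$
Each deficit is assigned to cells on which $\bar f$ is at least as large, and $\bar f\ge0$ on the cells that are not negative. Therefore $\langle\bar f,\eta\rangle\ge0$.

By (6), $0\le f-\bar f\le77w\le77\rho$. Since $\bar f$ is constant on cells, it follows that both $\bar f$ and $f-\bar f$ are 77-Lipschitz for $\mathsf d^*$. In particular, $(f-\bar f)/77$ is admissible in the definition of $T$.

Let $\tau=P+h-\sigma$ be the measure onto which $g$ ships $D$. Then $D-P-H=(D-\tau)-\eta$, and so
$$\langle f,D-P-H\rangle=\langle\bar f,D-\tau\rangle-\langle\bar f,\eta\rangle+\langle f-\bar f,D-P-H\rangle\le77c^*+77T.$$
Maximizing over $f$ and applying (1) completes the proof. □
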